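# The Memory Horizon of Short Trajectories: Minimax Scaling Laws for Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can many short trajectories replace a few long ones when the state is hidden? We determine the minimax risk of learning a stationary predictor from $N$ trajectories of length $P$, generated by an aligned linear Gaussian teacher and observed through an $M$-dimensional sketch. With no assumption on hidden dimension, spectral gap or signal-to-noise ratio, the risk per output coordinate has order
$$
\frac1{P^2}+\frac1{P\log(e+N/M)}+\frac{M\log^2(e+NP/M)}{NP},
$$
truncated at one. Thus the data teach memory up to the horizon $P\min\{P,\log(e+N/M)\}$ and no further. A linear RNN with polylogarithmically many states per output attains this rate. The lower bound applies to every training algorithm, even one that chooses the teacher's initial states. We also obtain the laws for exponential and power-law memory, and the shortest trajectory length that makes full use of a token budget.

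## 1. Introduction

A recurrent predictor is trained on sequences of length $P$ and then run on much longer ones. Can a large number $N$ of training sequences make up for their shortness?

Chen et al. (2026) studied this question for a sketched linear Gaussian teacher, with nonstationary training and stationary evaluation. Within the range of their theorem, constant-length trajectories are rate-optimal for gradient descent. Similarly, in regression from many trajectories, the effective sample size is the token count $NP$ (Tu et al., 2024).

The student of Chen et al. reads only the current token. A sketch hides part of the state, however, so the best predictor is a Kalman filter that uses the whole past. We ask how well this recurrence can be learned by any algorithm. There are three main findings.

1. **Count buys only a logarithm of length.** We prove matching upper and lower bounds for all $M,N,P$. Without a restriction on memory, doubling the learnable horizon requires squaring $N/M$, and even infinitely many trajectories reach only the horizon $P^2$.
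2. **Transients cannot extend the horizon.** The lower bound holds for a learner that knows the transition matrix and the sketch and picks every initial state adaptively.
3. **A critical trajectory length.** With $t$ tokens per output coordinate and correlations decaying like $k^{-\beta}$, the best rate is attained exactly when $P\gtrsim (t/\log^2t)^{1/(2\beta-1)}/\log\log t$.

The upper bound uses explicit quadratic statistics that cancel the mean effect of the transient. They estimate the spectral density to small relative error even at frequencies far below $1/P$.

**Notation.** Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\kappa,\beta$ defined below. For symmetric matrices, $\lesssim$ refers to the Loewner order. An unmarked $\int$ is an average over the circle, and $|\theta|$ is the distance from $\theta$ to $2\pi\mathbb Z$.

## 2. Preliminary

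### 2.1 Problem Setup

**Teacher and observations.** The learner sees $N$ independent trajectories $(u_{i,p})_{p=0}^P$, with $P\ge2$, where
$$
x_{i,p+1}=Ax_{i,p}+\xi_{i,p+1}\in\mathbb R^d,\qquad u_{i,p}=Sx_{i,p}\in\mathbb R^M .
$$
The variables $x_{i,0}\sim\mathcal N(0,\Sigma_0)$ and $\xi_{i,p}\sim\mathcal N(0,\Sigma_\xi)$ are independent. A teacher is the tuple $(d,A,S,\Sigma_\xi,\Sigma_0)$, all of which is unknown. Put
$$
\Sigma_\infty=\sum_{q\ge0}A^q\Sigma_\xi (A^\top)^q,\qquad \Gamma=S\Sigma_\xi S^\top,\qquad R_k=SA^k\Sigma_\infty S^\top .
$$

**Recurrent students.** A student is a square-summable sequence $B=(B_k)_{k\ge1}$ of $M\times M$ matrices. It predicts $\hat u_0=\sum_kB_ku_{-k}$. This includes stable linear RNNs of every size. Some restriction on students is necessary, since an arbitrary function of an infinite test sequence could learn the process from that sequence alone.

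**Stationary evaluation.** On a fresh stationary trajectory, let $u_0^\star=\mathbb E[u_0\mid u_{-1},u_{-2},\dots]$. The excess risk is
$$
\mathcal R(B)=\mathbb E\|\Gamma^{-1/2}(\hat u_0-u_0^\star)\|^2 .
$$
The weight $\Gamma^{-1/2}$ makes the risk invariant under changes of output coordinates. The unweighted excess risk is at most $\|\Gamma\|_{\rm op}\mathcal R$, and our hard teachers have $\Gamma\asymp I$.

A learner is any possibly randomized map from data to students. The **minimax risk** $\mathcal E^*$ is the infimum of those $\epsilon$ for which some learner achieves $\mathcal R\le\epsilon$ with probability at least $9/10$ under every teacher satisfying the assumptions below.

### 2.2 Standing assumptions

Fix $\kappa\ge2$.

**Assumption 1 (Aligned stable teacher).** The matrix $A$ is symmetric, has eigenvalues in $[0,1)$, and commutes with $\Sigma_\xi$ and $\Sigma_0$. Also $\Gamma\succ0$.

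**Assumption 2 (Bounded transients).** $A\Sigma_0A\preceq\kappa\Sigma_\infty$.

**Assumption 3 (Memory).** One of the following regimes is specified.

- *Regime I:* $\|A\|_{\rm op}\le\rho$ for a given $\rho\in[1/2,1]$. Here we set $\beta=1$.
- *Regime II:* $R_k\preceq\kappa(1+k)^{-\beta}\Gamma$ for all $k\ge0$, for a given $\beta>1$. Here we set $\rho=1$.

Regime I with $\rho=1$ places no restriction on memory. Assumption 2 allows zero starts, stationary starts and both initialization regimes of Chen et al. Their teachers belong to Regime I.

## 3. Main result

Define the tokens per coordinate, the extrapolation factor and the **memory horizon** by
$$
t=\frac{NP}M,\qquad \ell=\min\{P,\log(e+tP^{1-2\beta})\},\qquad L=P\ell .
$$
The risk has two components:
$$
\mathrm{Hor}(c)=L^{1-2\beta}e^{-c\sqrt{(1-\rho)L}},\qquad
\mathrm{Var}=\frac{\log(e+t)\,\log\big(e+\min\{t,(1-\rho)^{-1}\}\big)}{t}.
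$$
The first is the cost of memory that the data cannot reveal. The second is the cost of estimating the rest.

**Theorem 3.1 (Minimax scaling law).** Under Assumptions 1–3, the following hold for all $M,N\ge1$ and $P\ge2$.

**(i) Matching bounds.**
$$
\boxed{M\min\{1,\mathrm{Hor}(C)+\mathrm{Var}\}\ \lesssim\ \mathcal E^*\ \lesssim\ M\min\{1,\mathrm{Hor}(c)+\mathrm{Var}\}.}
$$

**(ii) Small students suffice.** The upper bound is attained by a learner that outputs a stable linear RNN with $O(M\log^2(e+t))$ states.

**(iii) Transients do not help.** The lower bound holds for each fixed $d\ge CM\log^2(e+t)$ and almost every Gaussian sketch $S$, with the worst teacher taken given $S$. It holds when the learner is told $A$ and $S$. It holds both for stationary starts and when the learner chooses each $x_{i,0}\in\mathbb R^d$ after seeing the earlier trajectories.

When $\rho<1$, the two bounds differ in the constant in the exponent. When $\rho=1$, they agree up to a constant factor.

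**Regime I with unrestricted memory.**
$$
\boxed{\mathcal E^*\asymp M\min\Big\{1,\ \frac1{P^2}+\frac1{P\log(e+N/M)}+\frac{\log^2(e+t)}{t}\Big\}.}
$$

**Regime II.**
$$
\boxed{\mathcal E^*\asymp M\min\Big\{1,\ L^{1-2\beta}+\frac{\log^2(e+t)}{t}\Big\}.}
$$

**Proof sketch.** Take $\beta=\rho=1$. The spectral density is a positive combination of AR(1) densities. A lag window with small relative bias for every single AR(1) mode therefore has small relative bias for every teacher. We build such a window from a Chebyshev polynomial of degree $n$ in $z^m$. It uses about $mn$ lags, resolves time scales up to $mn^2$, and amplifies noise by $e^{O(n)}$. Taking $n\asymp\ell$ and $m\asymp P/\ell$ reaches the horizon $L$.

For the converse, a Legendre polynomial gives two valid autocovariance sequences whose difference is roughly $k^{-1}e^{-CL/k}$. The difference is undetectable at lags up to $2P$, but has energy of order $1/L$. The full proof is in the appendices.

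### 3.1 Interpretations

**Recurrence extrapolates by exactly the factor $\ell$.** With unrestricted memory, a student that reads only $P$ lags has worst-case risk $\gtrsim M/P$, even with infinite data (Remark E.4). Once Var is negligible, a recurrent student trained on length-$P$ trajectories achieves $M/(P\ell)$. It learns to use lags that never occur in its training set.

**Hidden state breaks the $NP$ law.** With unrestricted memory and $1\ll\log(N/M)\le P$, the horizon term decreases only like $1/\log(N/M)$. By part (iii), this already happens when the hidden dimension exceeds the observed dimension by a polylogarithmic factor.

**What restarts can teach.** An initial state contributes $SA^px_0$ to the data, which is informative about $A$ and $S$. Stationary prediction also depends on how much noise drives each slow mode, and a chosen initial state says nothing about that. This is consistent with Chen et al., who study a one-lag student, particular spectra, and risk above the full-state innovation floor.

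### 3.2 Token-optimal allocation

**Corollary 3.2 (Critical trajectory length).** Fix the token budget $NP=Mt$ with $t$ large, and vary $P$.

**(a)** If $\rho=1$, in either regime, then $\mathcal E^*$ has its smallest order $M\log^2t/t$ if and only if
$$
\boxed{P\gtrsim P_{\rm crit}=\frac{(t/\log^2t)^{1/(2\beta-1)}}{\log\log t}.}
$$

**(b)** In Regime I with $1-\rho\ge t^{-1/2}$, put $P_{\rm crit}=\log t/(1-\rho)$. Then $\mathcal E^*\asymp M\,\mathrm{Var}$ for $P\ge CP_{\rm crit}$, whereas $\mathcal E^*\gtrsim Mt^{-3/4}$ for $P\le cP_{\rm crit}$.

In particular, with unrestricted memory the tokens can be divided among only $O(M\log^2t\,\log\log t)$ trajectories without a loss in rate. Bounded $P$ leaves a positive error floor in every regime.

## 4. Related work

**Learning from multiple trajectories.** The teacher model, the stationary evaluation and the allocation question come from Chen et al. (2026). Tu et al. (2024) and Shekhtman et al. (2025) give conditions under which the effective sample size is $NP$. Theorem 3.1 identifies when this holds, and what replaces it, for stationary prediction with a hidden state of unrestricted dimension.

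**Length generalization.** Cohen-Karlik et al. (2023) connect extrapolation in linear RNNs to the moment problem. Their guarantees need sequences longer than twice the teacher's dimension. Marsden et al. (2024) bound the regret of short-context spectral filtering for noiseless systems with observed inputs. Kamber and Parhi (2026) train linear RNNs on independent trajectories of a partially observed system and study the effect of the learning rate. None of these works gives a minimax law in $N$ and $P$.

**Finite context and power-law memory.** Sharan et al. (2018) and Park and Tu (2026) bound the cost of keeping only $K$ lags by terms scaling as $1/K$. Our result separates this cost from the cost of training on short sequences. Cagnetta et al. (2026) relate language-model scaling exponents to the power-law decay of correlations, which motivates Regime II.

**Extrapolation of completely monotone functions.** Berg and Song (2023) use the mixture representation of reversible autocovariances for consistent estimation from one chain. The closest analytic result is due to Brown and Grabovsky (2024). For completely monotone functions, they show that a relative error $\epsilon\to0$ on $[0,1]$ can grow to $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$ at a fixed $x>1$. This suggests a logarithmic horizon, but it concerns deterministic error at a fixed point. Pairing Chebyshev estimators with moment-matching lower bounds is familiar from support estimation (Wu and Yang, 2019). A logarithmic extrapolation factor also appears in the unseen-species problem (Orlitsky et al., 2016). The rational approximation in Appendix B is of the classical Zolotarev–Newman type.

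## 5. Conclusion

When the state is hidden, trajectory length sets the range of memory that can be learned, and trajectory count extends that range only logarithmically. The resulting law is optimal over all training algorithms and is attained by a small linear RNN. The analysis requires Gaussian aligned dynamics and linear students, and the learner is told which memory class applies. Whether gradient descent on the next-token loss attains the factor $\ell$ remains open.

---

# Supplementary Material

## A. Preliminaries and proofs of the main statements

### A.1 Spectral identities and parameters

For each eigenvalue $a$ of $A$, with spectral projector $\Pi_a$, put $W_a=S\Pi_a\Sigma_\xi S^\top\succeq0$. Then $\Gamma=\sum_aW_a$ and $R_k=\sum_aW_aa^k/(1-a^2)$. The stationary spectral density is
$$
F(\theta)=\sum_aW_af_a(\theta),\qquad f_a(\theta)=|1-ae^{i\theta}|^{-2}.
$$

Let $C_0$ be a sufficiently large constant. Set
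$$
\gamma=\begin{cases}1-\rho&\text{in Regime I},\\ C_0(L^{-1}+t^{-1/(2\beta-1)})&\text{in Regime II},\end{cases}
\qquad
\Delta=\begin{cases}C_0/t&\text{if }\gamma L\ge C_0,\\ C_0(1/t+1/L)&\text{otherwise.}\end{cases}
$$
The second case for $\Delta$ occurs only in Regime I, and there $\mathrm{Hor}(c)\gtrsim1/L$. Writing $\mathbf 1_{\rm II}$ for the indicator of Regime II, we get
$$
\Delta+\mathbf 1_{\rm II}\gamma^{2\beta-1}\lesssim\mathrm{Hor}(c)+\mathrm{Var}.\tag{1}
$$
The constant in (1) depends on $C_0$. The constants in Lemma A.1 and Appendices B–D do not.

The student $\hat u_0=u_{-1}$ has error covariance $\sum_a2W_a/(1+a)\preceq2\Gamma$, so its risk is at most $2M$. By (1), in proving the upper bound we may therefore assume $\Delta\le1/C_0$, and also $\gamma\le1/C_0$ in Regime II.

Put $r=1-\gamma\in[1/2,1]$ and $v_p=u_{p+1}-ru_p$. Let $x(\theta)=2-2\cos\theta$ and $h(\theta)=|e^{i\theta}-r|$, so that
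$$
\max\{\gamma,|\theta|/3\}\le h(\theta)\le\sqrt{\gamma^2+\theta^2}.\tag{2}
$$
The stationary spectral density of $v$ is $G=h^2F=\sum_aW_ag_a$. Square brackets denote the same functions in the variable $x$:
$$
g_a(\theta)=g_a[x(\theta)],\qquad g_a[x]=\frac{\gamma^2+rx}{(1-a)^2+ax}.
$$

**Lemma A.1 (Spectral comparisons).**

(a) For $0<x\le x'$, we have $(x/x')G[x]\preceq G[x']\preceq(x'/x)G[x]$.

(b) In Regime II, $\sum_{1-a\le\lambda}W_a(1-a)^{-2}\lesssim\lambda^{\beta-1}\Gamma$ for $0<\lambda\le1$, and $F\asymp\Gamma$.

(c) For $0<\theta\le\omega\le\pi$, we have $G(\theta)\lesssim G(\omega)\preceq(h(\omega)/h(\theta))^2G(\theta)$ and $G(\omega)\lesssim\Gamma$.

*Proof.* (a) The numerator and denominator of $g_a$ each grow by a factor in $[1,x'/x]$.

(b) Take $k=\lfloor1/(2\lambda)\rfloor$, so that $a^k\ge1/2$ whenever $1-a\le\lambda$. Assumption 3 gives $\sum_{1-a\le\lambda}W_a/(1-a)\lesssim\lambda^\beta\Gamma$. Summing over dyadic ranges of $1-a$ proves the first claim. The second follows from $1/4\le f_a\le(1-a)^{-2}$.

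(c) The middle inequality holds because $F$ is nonincreasing on $[0,\pi]$. In Regime I we have $a\le r$, so $g_a$ is nondecreasing and at most $4$. In Regime II, use $G\asymp h^2\Gamma$. ∎

We estimate $G$ on the grid $\mathcal W=(\Delta\mathbb Z\cap(0,\pi))\cup\{\pi\}$. By (2),
$$
t\,h(\omega)\ge C_0/3,\qquad L\,h(\omega)\ge C_0/3\qquad(\omega\in\mathcal W).\tag{3}
$$
The relative error of a symmetric estimate $\widetilde G(\omega)$ is
$$
E(\omega)=G(\omega)^{-1/2}\widetilde G(\omega)G(\omega)^{-1/2}-I .
$$

### A.2 Proof of Theorem 3.1

Proposition D.1 constructs estimates that satisfy, with $h=h(\omega)$,
$$
\mathbb P(\|E(\omega)\|_{\rm op}>1/2)\le2e^{-c(th)^{1/4}},\tag{4}
$$
$$
\frac1M\mathbb E\|E(\omega)\|_F^2\lesssim L^{2-2\beta}e^{-c\sqrt{Lh}}+\frac{\log(e+t)}{th}+\mathbf 1_{\rm II}\frac{\gamma^{2\beta+2}}{h^4}.\tag{5}
$$
The $j$-th grid point has $th\gtrsim C_0j$. For large $C_0$, the probabilities in (4) therefore sum to at most $1/20$.

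On the grid, $h\asymp\gamma+\Delta+\omega$. Comparing the sum of (5) with an integral, and decreasing $c$, gives
$$
\frac\Delta M\sum_{\omega\in\mathcal W}\mathbb E\|E(\omega)\|_F^2\lesssim L^{1-2\beta}e^{-c\sqrt{\gamma L}}+\frac{\log(e+t)}t\log\Big(e+\frac1{\gamma+\Delta}\Big)+\mathbf 1_{\rm II}\gamma^{2\beta-1}.
$$
The right side is $\lesssim\mathrm{Hor}(c)+\mathrm{Var}$, by (1) and the inequalities $\gamma\ge1-\rho$ and $\Delta\ge1/t$.

Markov's inequality at level $1/20$, Lemma B.1 and (1) now prove the upper bound and part (ii). Lemmas E.1–E.3 prove the lower bound and part (iii). ∎

### A.3 Proof of Corollary 3.2

(a) The smallest order is attained exactly when $L\gtrsim L_0:=(t/\log^2t)^{1/(2\beta-1)}$. Write $P=yP_{\rm crit}$, so that
$$
tP^{1-2\beta}=\log^2t\,\Big(\frac{\log\log t}{y}\Big)^{2\beta-1}.
$$
For $y\le1$ we get $L/L_0\lesssim y\log(e/y)$, which tends to zero with $y$. For $1\le y\le\log\log t$ we have $\ell\ge\log\log t$, so $L\ge L_0$. For larger $y$ we have $L\ge P\ge L_0$.

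(b) At $P=C'P_{\rm crit}$ we have $\ell\ge\frac13\log t$, so $(1-\rho)L\ge\frac13C'\log^2t$. For large $C'$ this gives $\mathrm{Hor}(c)\le1/t$. The same holds for larger $P$, because $L$ increases with $P$ at fixed $t$.

If $P\le c'P_{\rm crit}$, then $(1-\rho)L\le2c'\log^2t$. For small $c'$ this gives $\mathrm{Hor}(C)\gtrsim t^{-3/4}$. ∎

## B. Approximation by a recurrent student

**Lemma B.1.** Suppose $\|E(\omega)\|_{\rm op}\le1/2$ for all $\omega\in\mathcal W$. From the matrices $\widetilde G(\omega)$ one can compute a stable linear RNN with $O(M\log^2(e+t))$ states and
$$
\mathcal R\lesssim M\Delta+\Delta\sum_{\omega\in\mathcal W}\|E(\omega)\|_F^2 .\tag{6}
$$

*Proof.* For positive definite matrix functions, put
$$
\mathsf D(G_1,G_2)^2=\int\|\log(G_1^{-1/2}G_2G_1^{-1/2})\|_F^2 .
$$
The integrand is the square of the affine-invariant metric (Bhatia, 2007, Chapter 6), so $\mathsf D$ obeys the triangle inequality.

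**Rounding.** Let $\omega(\theta)$ be the smallest grid point that is at least $|\theta|$. Put $\bar G(\theta)=G(\omega(\theta))$ and $\widehat G(\theta)=\widetilde G(\omega(\theta))$. Then
$$
\widehat G\asymp\bar G,\qquad \mathsf D(\bar G,\widehat G)^2\lesssim\Delta\sum_\omega\|E(\omega)\|_F^2 .
$$

**A rational comparator.** Let $y_1,\dots,y_J$ list the numbers $2^j\Delta^2\le5$, $j\ge0$, each repeated $\lceil\log(e+t)\rceil$ times. Then $J\lesssim\log^2(e+t)$. Define
$$
Z(y)=\prod_i\frac{y-y_i}{y+y_i}.
$$
We have $|Z|\le1$ on $[0,\infty]$. Each $y\in[\Delta^2,5]$ lies in some $[y_i,2y_i]$, where the corresponding factor is at most $1/3$. Hence $|Z(y)|\le1/(e+t)$ on that interval.

With $y=x(\theta)+\Delta^2$ and $s_a=(1-a)^2/a\in(0,\infty]$, set
$$
G^\sharp(\theta)=\sum_aW_a\,g_a[y]\,\big(1-Z(y)Z(s_a)\big).
$$
Since $Z(-s)Z(s)=1$ as rational functions, the pole of $g_a$ at $-s_a$ cancels. Thus $G^\sharp$ belongs to the known linear space
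$$
\mathcal G=\Big\{\frac{\mathsf N(x)}{\prod_i(x+\Delta^2+y_i)}:\ \mathsf N\text{ a real symmetric matrix polynomial},\ \deg\mathsf N\le J+1\Big\}.
$$
Moreover, $G^\sharp$ is within a factor $1\pm1/(e+t)$ of $G[x+\Delta^2]$.

Both $x(\theta)+\Delta^2$ and $x(\omega(\theta))$ are comparable to $(|\theta|+\Delta)^2$. Both lie between $x(\theta)$ and $(1+C\Delta/|\theta|)^2x(\theta)$. Lemma A.1(a) therefore gives $G^\sharp\asymp\bar G$ and
$$
\mathsf D(G,\bar G)^2+\mathsf D(G,G^\sharp)^2\lesssim \frac M{t^2}+M\int\log^2(1+C\Delta/|\theta|)\lesssim M\Delta .
$$

**The fit.** Let $G'\in\mathcal G$ solve the convex program
$$
\min\int\|\widehat G^{-1/2}G'\widehat G^{-1/2}-I\|_F^2\quad\text{subject to}\quad C_1^{-1}\widehat G\preceq G'\preceq C_1\widehat G .
$$
Here $C_1$ is an absolute constant that makes $G^\sharp$ feasible. On data for which $\widehat G$ is not positive definite or the program is infeasible, the learner outputs $\hat u_0=u_{-1}$.

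On the feasible set, the objective is comparable to $\mathsf D(\widehat G,G')^2$. Hence $\mathsf D(\widehat G,G')\lesssim\mathsf D(\widehat G,G^\sharp)$. The triangle inequality then bounds $\mathsf D(G,G')^2$ by a constant times the right side of (6). By Lemma A.1(c), we also have $G\lesssim G'\lesssim\Gamma$.

**The student.** The matrix Fejér–Riesz theorem gives $G'=\Xi\Omega'\Xi^*$ with $\Omega'\succ0$ and $\Xi(z)=\mathsf P(z)/\mathsf p(z)$. Here $\mathsf P$ and $\mathsf p$ are real matrix and scalar polynomials of degree at most $J+1$. They satisfy $\mathsf P(0)=I$ and $\mathsf p(0)=1$, and are invertible on the closed unit disc. Define
$$
I-\sum_{k\ge1}B_kz^k=(1-rz)\,\mathsf p(z)\,\mathsf P(z)^{-1}.
$$
This is a stable recursion with $O(MJ)$ states.

Its error covariance is $\int\Xi^{-1}G\,\Xi^{-*}=\Omega+X$, where $\Omega=\mathrm{Cov}(u_0-u_0^\star)$ and $X=\mathrm{Cov}(\hat u_0-u_0^\star)$. The Kolmogorov–Szegő formula (Wiener and Masani, 1957), together with $\int\log h=0$, gives
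$$
\log\det\Omega=\int\log\det G,\qquad\log\det\Omega'=\int\log\det G' .
$$
Since $\operatorname{Tr}(\Omega'^{-1}\Omega)\ge M+\log\det(\Omega'^{-1}\Omega)$, we obtain
$$
\operatorname{Tr}(\Omega'^{-1}X)\le\int\big[\operatorname{Tr}(G'^{-1}G)-M-\log\det(G'^{-1}G)\big]\lesssim\mathsf D(G,G')^2 .
$$
The last step uses $G\lesssim G'$ and $e^y-1-y\lesssim y^2$ for $y\le C$.

Finally, $\Omega'\preceq\int G'\lesssim\Gamma$. Therefore $\mathcal R=\operatorname{Tr}(\Gamma^{-1}X)\lesssim\operatorname{Tr}(\Omega'^{-1}X)$. ∎

## C. Bias bound

In this appendix and the next, fix $\omega\in\mathcal W$ and put
$$
\zeta=e^{i\omega},\qquad h=h(\omega),\qquad\chi(\theta)=1+|\theta|/h,\qquad b=\lceil\beta\rceil .
$$
By (2), $|e^{i\theta}-\zeta^{\pm1}|\gtrsim|\theta|$ whenever $|\theta|\ge6h$. We use the averaging polynomial $H_m(z)=m^{-1}\sum_{k=1}^mz^k$, which satisfies
$$
|H_m(z)|\le|z|\min\Big\{1,\frac2{m|1-z|}\Big\}\qquad(|z|\le1).\tag{7}
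$$
We also use Bernstein's inequality: a polynomial $q$ of degree $D$ has $\max|q'|\le D\max|q|$ on the closed unit disc.

### C.1 An extrapolating polynomial

**Lemma C.1.** There are a polynomial $U$ of degree $D\le P/16$ with $U(\zeta)=1$, and numbers $\eta\le1\le\Lambda$, such that:

(a) $|U(a)|\le\eta\,a\,(1+(r-a)/h)^{-b}$ on $[0,r]$, and $|U(a)|\lesssim1$ on $[r,1]$.

(b) $|U(e^{i\theta})|\le\Lambda/\chi(\theta)$.

(c) $\eta\lesssim e^{-c\sqrt{Lh}}+(th)^{-1}$.

(d) The number $\sigma:=t^{-1}\Lambda^8(D+1/h)(1+1/(Ph))^4$ satisfies
$$
\sigma\lesssim(th)^{-1/4}\qquad\text{and}\qquad\sigma\lesssim L^{2-2\beta}e^{-c\sqrt{Lh}}+\frac{\log(th)}{th}.
$$

*Proof.* **Case 1: $Ph\ge\ell$.** Then $Ph\ge\sqrt{Lh}$, which is large by (3). Take
$$
m=\lceil18/h\rceil,\qquad n=\lfloor\min\{Ph/320,\log(th)\}\rfloor\ge b,\qquad U(z)=H_m(z/\zeta)^n .
$$
Since $h\le2$, we have $D=mn\le20n/h\le P/16$.

For $a\le r$ we have $r-a\le|\zeta-a|$ and $h\le2|\zeta-a|$. Hence (7) gives
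$$
|H_m(a/\zeta)|\le\frac a{3(1+(r-a)/h)} .
$$
Also $|U|\le1$ on the disc. This proves (a) and (c) with $\eta=3^{-n}$. Bound (7) gives (b) with $\Lambda\lesssim1$. Therefore $\sigma\lesssim\log(th)/(th)$, which proves (d).

**Case 2: $Ph<\ell$.** Then $\ell>\sqrt{Lh}$ is large. Take $m=\lfloor P/\ell\rfloor$ and $n=\lfloor\ell/(100b)\rfloor$, so that $mh\le1$ and $L\lesssim mn^2\le L$. With $T_n$ the Chebyshev polynomial, define
$$
y(z)=(z/r)^m,\qquad V(z)=1-T_n(2y(z)-1),
$$
$$
U_0(z)=\frac z\zeta\cdot\frac{V(z)/(z-r)}{V(\zeta)/(\zeta-r)},\qquad U=U_0^{\,b}.
$$
Since $V(r)=0$, $U$ is a polynomial. Its degree is $bmn\le P/100$.

*The value at $\zeta$.* Write $y=y(\zeta)$. Since $m\omega\le3mh<\pi$,
$$
|y-1|^2=(|y|-1)^2+4|y|\sin^2(m\omega/2)\ge(m\gamma)^2+(2m\omega/\pi)^2\ge(2mh/\pi)^2 .
$$
Write $2y-1=\cosh w$ with $\operatorname{Re}w\ge0$. Then $\cosh\operatorname{Re}w=|y|+|y-1|\ge1+2mh/\pi$, so $\operatorname{Re}w\gtrsim\sqrt{mh}$. It follows that
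$$
|V(\zeta)|=|\cosh(nw)-1|\ge\cosh(n\operatorname{Re}w)-1\gtrsim e^{c\sqrt{Lh}} .
$$

*The interval $[0,r]$.* On $[-1,1]$ we have $|T_n|\le1$ and $|T_n'|\le n^2$. Thus $|V(a)|\le\min\{2,4L(r-a)\}$, and
$$
|U_0(a)|\le\frac{8Lh}{|V(\zeta)|}\cdot\frac a{1+(r-a)/h}.
$$
Take $\eta=8Lh/|V(\zeta)|$, which is at most one for large $C_0$. This proves (c) and the first part of (a).

*The interval $[r,1]$.* Factor $V=(y-1)\widetilde V(y)$. All zeros of $\widetilde V$ lie in $[0,1]$, and $1\le y(a)\le|y(\zeta)|$. Hence $|\widetilde V(y(a))|\le|\widetilde V(y(\zeta))|$. Moreover,
$$
\frac{y(a)-1}{a-r}\le mr^{-m}\le e^2m,\qquad \frac{|y(\zeta)-1|}h\ge\frac{2m}\pi .
$$
So $|U_0(a)|\lesssim1$.

*The circle.* On the disc, $|y(z)|\le e^2$, which gives $|V|\le e^{4n}$. Bernstein's inequality yields
$$
\Big|\frac{V(z)}{z-r}\Big|\le e^{4n}\min\{mn,|z-r|^{-1}\}.
$$
By (2), property (b) holds with $\Lambda\lesssim(ne^{4n})^b$.

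*The noise level.* Since $1/h\le L=P\ell$,
$$
\sigma\lesssim(P/t)\,\ell^{8b+5}e^{0.32\ell}\lesssim(P/t)\,e^{\ell/2}.
$$
Because $\ell$ is large, $e^\ell\le2tP^{1-2\beta}\le2t/P$. The first inequality gives
$$
\sigma\lesssim P^{2-2\beta}e^{-\ell/2}\lesssim L^{2-2\beta}e^{-\sqrt{Lh}/4}.
$$
The second gives $\sigma\lesssim(P/t)^{1/2}$, while $th<\ell t/P\lesssim(t/P)^2$. This proves (d). ∎

### C.2 The lag window

Define the polynomials
$$
\psi(z)=\frac{1-U(z)^2}{\zeta-z},\qquad\Phi(z)=(1-z^2)\,\psi(z)\,\overline{\psi(\bar z)},
$$
and the window $K(\theta)=\operatorname{Re}\Phi(e^{i\theta})=\sum_jk_je^{ij\theta}$. The polynomial $\Phi$ has real coefficients. Thus $K$ is even, has degree at most $4D\le P/4$, and satisfies $K(0)=K(\pi)=0$.

**Lemma C.2.** The relative bias $\varepsilon=\|G(\omega)^{-1/2}(\int KG)\,G(\omega)^{-1/2}-I\|_{\rm op}$ satisfies
$$
\varepsilon\lesssim\eta^2h^{\beta-1}+\mathbf 1_{\rm II}\gamma^{\beta+1}h^{-2}.\tag{8}
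$$
Moreover,
$$
\|\chi^2K\|_2^2+\|\chi^2K\|_\infty\lesssim\Lambda^8(D+1/h).\tag{9}
$$

*Proof.* For $0<a<1$, direct expansion gives
$$
g_a=\frac ra-\frac{(r-a)(1-ra)}a\,f_a .\tag{10}
$$
Since $U(0)=0$, we have $\int K=\Phi(0)=1$. The Poisson formula gives
$$
\int Kf_a=\frac{\Phi(a)}{1-a^2}=f_a(\omega)\,|1-U(a)^2|^2 .
$$
Consequently,
$$
\int Kg_a=(1+\delta_a)\,g_a(\omega),\qquad\delta_a=\frac{(r-a)(1-ra)}{ah^2}\big(1-|1-U(a)^2|^2\big).
$$
For $a\le r$ we have $1-ra\le2(h+r-a)$ and $h+r-a\ge1-a$. Lemma C.1(a) then gives
$$
|\delta_a|\le6\eta^2\min\{1,h/(1-a)\}^{2b-2}.
$$
This extends to $a=0$ by continuity. In Regime I it proves (8), because every $W_a$ is positive semidefinite.

In Regime II we also have $|\delta_a|\lesssim\gamma^2/h^2$ for $a>r$. Apply Lemma A.1(b) on dyadic ranges of $1-a$, and use $2b-2>\beta-1$. This yields
$$
\sum_a|\delta_a|f_a(\omega)W_a\lesssim(\eta^2h^{\beta-1}+\gamma^{\beta+1}h^{-2})\,\Gamma .
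$$
Since $F(\omega)\succeq\Gamma/4$, (8) follows.

For (9), let $z=e^{i\theta}$. Bernstein's inequality gives $|\psi(z)|\le2\Lambda^2\min\{D,|z-\zeta|^{-1}\}$. Since $|1-z^2|\le|z-\zeta|+|\bar z-\zeta|$,
$$
|\Phi(z)|\le2\Lambda^2\big(|\psi(z)|+|\psi(\bar z)|\big).
$$
Thus $\|K\|_\infty\lesssim\Lambda^4D$ and $\|K\|_2^2\lesssim\Lambda^8D$. This handles the region $|\theta|\le6h$, where $\chi\le7$.

For $|\theta|>6h$, write
$$
\Phi(z)=\frac{-i\sin\theta}{\cos\theta-\cos\omega}\,\big(1-U(z)^2\big)\big(1-\overline{U(\bar z)}^{\,2}\big).
$$
The first factor is purely imaginary and has size $O(1/|\theta|)$. Only terms containing $U^2$ therefore contribute to the real part. Lemma C.1(b) gives $\chi^2|K|\lesssim\Lambda^4/|\theta|$, which completes the proof of (9). ∎

## D. Variance bound

By (3) and $L\le P^2$, the length $P$ is large. Put $m_0=2\lfloor P/16\rfloor$ and define a taper by
$$
\Upsilon(z)=\sum_sw_sz^s=2z^PH_{m_0}(z)^4 .
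$$
The weights are supported in $[P,3P/2]$. Since $\Upsilon(1)=2$ and $\Upsilon(-1)=0$, the even weights and the odd weights each sum to one. The estimator is
$$
\boxed{\widetilde G(\omega)=\frac1N\sum_{i=1}^N\sum_{p,q}w_{p+q}\,k_{p-q}\,v_{i,p}v_{i,q}^\top .}
$$
Only indices $p,q\in[3P/8,7P/8]$ occur, so it is computable from the data.

**Proposition D.1.** This estimator satisfies (4) and (5).

*Proof.* **The transient cancels in the mean.** By alignment,
$$
\mathbb E\,v_pv_q^\top=\int e^{i(p-q)\theta}G(\theta)+SA^{p+q}(A-rI)^2(\Sigma_0-\Sigma_\infty)S^\top .
$$
The second term depends only on $s=p+q$. For fixed $s$, its total weight is $w_s\sum_{j\equiv s\ (\mathrm{mod}\ 2)}k_j$. This is zero because $K(0)=K(\pi)=0$. The first term gives $\mathbb E\widetilde G(\omega)=\int KG$.

**Reduction to an integral operator.** Fix a unit vector $\mathbf e$ and put $y_p=\mathbf e^\top G(\omega)^{-1/2}v_p$ for $1\le p<P$. Assumption 2 gives $\mathrm{Cov}(x_1)\preceq(1+\kappa)\Sigma_\infty$. The covariance matrix $\mathsf C$ of $(y_p)$ is therefore at most $1+\kappa$ times its stationary counterpart.

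By Lemma A.1(c) and (2), the stationary spectral density of $(y_p)$ is $\lesssim\chi^2$. Hence $\mathsf C\lesssim\mathsf T^*\mathsf T$, where
$$
(\mathsf Tc)(\theta)=\chi(\theta)\sum_pc_pe^{ip\theta}.
$$
Equivalently, $\mathsf C^{1/2}=\mathsf X\mathsf T$ for an operator with $\|\mathsf X\|_{\rm op}\lesssim1$.

Let $Q_{pq}=w_{p+q}k_{p-q}$. The Frobenius and operator norms of $\mathsf C^{1/2}Q\mathsf C^{1/2}$ are then bounded, up to constants, by those of $\mathsf TQ\mathsf T^*$.

**Bounding the kernel.** At the point $(\vartheta+\phi,\vartheta-\phi)$, the integral kernel of $\mathsf TQ\mathsf T^*$ is
$$
\tfrac12\chi(\vartheta+\phi)\chi(\vartheta-\phi)\big[\Upsilon(e^{i\phi})K(\vartheta)+\Upsilon(-e^{i\phi})K(\vartheta+\pi)\big].
$$
This change of variables preserves the uniform measure on the torus. The shift $(\phi,\vartheta)\mapsto(\phi+\pi,\vartheta+\pi)$ exchanges the two summands, so it suffices to bound the first.

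Since $\chi(\vartheta\pm\phi)\le\chi(\vartheta)\chi(\phi)$, that summand has modulus at most $\alpha(\phi)\chi(\vartheta)^2|K(\vartheta)|$. Here, by (7),
$$
\alpha(\phi)=\chi(\phi)^2|\Upsilon(e^{i\phi})|\lesssim\frac{(1+1/(Ph))^2}{(1+P|\phi|)^2}.
$$
Direct integration and Schur's test give, respectively,
$$
\|\mathsf TQ\mathsf T^*\|_F^2\lesssim\|\alpha\|_2^2\|\chi^2K\|_2^2,\qquad\|\mathsf TQ\mathsf T^*\|_{\rm op}\lesssim\|\alpha\|_1\|\chi^2K\|_\infty .
$$
By (9), both quantities are $\lesssim t\sigma/P=N\sigma/M$.

**Concentration.** Put $X=E(\omega)-\mathbb EE(\omega)$. Averaging over independent trajectories gives $\mathbf e^\top X\mathbf e=\mathsf z^\top\mathsf Q\mathsf z-\operatorname{Tr}\mathsf Q$, where $\mathsf z$ is standard Gaussian and
$$
\|\mathsf Q\|_F^2+\|\mathsf Q\|_{\rm op}\lesssim\sigma/M .
$$
Such a form has variance $2\|\mathsf Q\|_F^2$. Polarization therefore gives $\mathbb E\|X\|_F^2\lesssim M\sigma$, and so
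$$
\mathbb E\|E(\omega)\|_F^2\lesssim M(\varepsilon^2+\sigma).
$$
Lemma C.1(c,d) and (8) now give (5), after absorbing powers of $Lh$ into the exponential.

The Hanson–Wright inequality states that
$$
\mathbb P(|\mathsf z^\top\mathsf Q\mathsf z-\operatorname{Tr}\mathsf Q|>s)\le2\exp\big(-c\min\{s^2/\|\mathsf Q\|_F^2,\ s/\|\mathsf Q\|_{\rm op}\}\big).
$$
Applying it with $s=1/8$ on a $1/4$-net of the sphere gives $\mathbb P(\|X\|_{\rm op}>1/4)\le2\cdot9^Me^{-cM/\sigma}$.

For large $C_0$, the number $\sigma\lesssim(th)^{-1/4}$ is small. Also $\varepsilon\le1/4$, by (3), (8) and the bound $\gamma\le\min\{h,1/C_0\}$ in Regime II. This proves (4). ∎

## E. Lower bounds

For a signed measure $\mu$ on $[0,1)$, write
$$
\hat\mu(k)=\int a^k\,d\mu(a),\qquad\|\hat\mu\|^2=\sum_{k\ge1}\hat\mu(k)^2,\qquad\|\mu\|_\beta=\int(1-a)^{-\beta}\,d|\mu|(a).
$$

### E.1 General lower bound

**Lemma E.1.** Let $\mu_1,\dots,\mu_J$ be supported on a set $\mathcal A\subset[0,\rho]\setminus\{1\}$ of $O(\log^2(e+t))$ points, with $\sum_j\|\mu_j\|_\beta\lesssim1$. Suppose every combination $\mu=\sum_jc_j\mu_j$ satisfies
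$$
\sum_{k=1}^{2P}\hat\mu(k)^2\lesssim\frac{\|c\|_2^2}t,\qquad\|\hat\mu\|^2\ge s^2\|c\|_2^2 .\tag{11}
$$
Then $\mathcal E^*\gtrsim MJs^2$, and this remains true in the settings of Theorem 3.1(iii).

*Proof.* **A packing.** Consider tuples $\Theta=(\Theta_1,\dots,\Theta_J)$ of symmetric $M\times M$ matrices with $\|\Theta_j\|_{\rm op}\le1$. With the Frobenius norm, they form a body in a Euclidean space of dimension $n_0=JM(M+1)/2$.

A standard Gaussian symmetric matrix has density at most one, and has operator norm $O(\sqrt M)$ with probability at least $1/2$. The body therefore has volume at least $(c/\sqrt M)^{n_0}$. A ball of radius $c'\sqrt{JM}$ has volume at most $(Cc'/\sqrt M)^{n_0}$. For small $c'$, a maximal separated set thus contains at least $16^{n_0}$ tuples, with
$$
JM\lesssim\sum_j\|\Theta_j-\Theta_j'\|_F^2\le4JM\qquad(\Theta\ne\Theta').
$$

**The teachers.** Fix a small constant $\epsilon>0$. For each $a\in\mathcal A$, take a block of $M$ hidden coordinates on which $A=aI$, and put
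$$
X_a=\epsilon\sum_j\big(|\mu_j(\{a\})|\,I+\mu_j(\{a\})\,\Theta_j\big)\succeq0 .
$$
Add one further block with eigenvalue $0$ and matrix $I-\sum_aX_a\succeq0$.

The corresponding $M\times M$ blocks $S_a$ of a Gaussian sketch are almost surely invertible. Give block $a$ the stationary covariance $S_a^{-1}X_aS_a^{-\top}$, and treat the extra block in the same way. Unused coordinates receive no noise. Set $\Sigma_\xi=(I-A^2)\Sigma_\infty$. Neither $A$ nor $S$ depends on $\Theta$.

For small $\epsilon$,
$$
R_0=I,\qquad\sum_{k\ge1}\|R_k\|_{\rm op}\le\tfrac18,\qquad\|R_k\|_{\rm op}\lesssim\epsilon(1+k)^{-\beta}\quad(k\ge1).
$$
Hence $F\succeq\frac34I$ and $\frac78I\preceq\Gamma=I-R_2\preceq I$. Assumptions 1–3 hold with either $\Sigma_0=0$ or $\Sigma_0=\Sigma_\infty$.

Write $\delta$ for a difference between two of these teachers. Then $\delta R_k=\epsilon\sum_j\hat\mu_j(k)\,\delta\Theta_j$ for $k\ge1$. Applying (11) entrywise gives
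$$
\sum_{k=1}^{2P}\|\delta R_k\|_F^2\lesssim\frac{\epsilon^2JM}t,\qquad\sum_{k\ge1}\|\delta R_k\|_F^2\gtrsim\epsilon^2JMs^2 .\tag{12}
$$

**The optimal students are separated.** The normal equations are
$$
B_k^\star=R_k-\sum_{l\ge1,\ l\ne k}B_l^\star R_{|k-l|}\qquad(k\ge1).
$$
By contraction, they have a solution with $\sum_k\|B_k^\star\|_{\rm op}\le1/6$. Subtract the equations for two teachers and apply Young's convolution inequality. In the $\ell^2$–Frobenius norm,
$$
\|\delta R\|\le\tfrac54\|\delta B^\star\|+\tfrac{\sqrt2}6\|\delta R\| .
$$
Thus $\|\delta B^\star\|\ge\frac12\|\delta R\|$. Also, every student satisfies $\mathcal R(B)\ge\frac34\|B-B^\star\|^2$.

**The data distributions are close.** With stationary starts, a trajectory has covariance blocks $R_{|p-q|}$. With zero starts, the blocks for $1\le p,q\le P$ are $R_{|p-q|}-R_{p+q}$. In both cases the covariance matrix is at least $I/2$.

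For centered Gaussians with such covariances, $\mathrm{KL}\le2\|\mathsf C-\mathsf C'\|_F^2$. By (12), the divergence between the laws of two datasets is at most
$$
CNP\cdot\frac{\epsilon^2JM}t=C\epsilon^2JM^2\le n_0\log2
$$
for small $\epsilon$. By Fano's inequality, every decoder errs under some $\Theta$ with probability at least
$$
1-\frac{(n_0+1)\log2}{n_0\log16}\ge\frac12 .
$$
Decode by choosing the $B^\star$ nearest to the learner's output. Whenever this decoder errs, (12) gives $\mathcal R\gtrsim MJs^2$.

**Chosen initial states.** A trajectory started at $x_0$ equals a zero-start trajectory plus $(SA^px_0)_p$. A learner that knows $A$ and $S$ can add this term itself. Adaptive choices of initial states can therefore be simulated from zero-start data. ∎

### E.2 The sampling term

**Lemma E.2.** $\mathcal E^*\gtrsim M\min\{1,\mathrm{Var}\}$.

*Proof.* For bounded $t$, apply Lemma E.1 to a single atom of mass $\min\{1,t^{-1/2}\}$ at $1/2$.

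For large $t$, put $n=\lceil(\log t)/40\rceil$ and $a_i=\tanh(i/(2n))$. Use all indices $1\le i\le J$ for which
$$
a_i\le\min\{\rho,\ 1-t^{-1/(8\beta)}\}.
$$
Then $J\asymp n\log(e+\min\{t,(1-\rho)^{-1}\})\asymp t\,\mathrm{Var}$.

Let $\mathsf B_i(z)=\prod_{j\ne i}(z-a_j)/(1-a_jz)$. This Blaschke product has Taylor coefficients of unit $\ell^2$ norm. Using $\int_0^\infty\log\coth(y/2)\,dy=\pi^2/4$, we find
$$
|\mathsf B_i(a_i)|\ge\prod_{k\ge1}\tanh^2\frac k{2n}\ge e^{-\pi^2n/2}\gtrsim t^{-1/8}.
$$
For any $\mu$ supported on these nodes, Cauchy–Schwarz gives
$$
|\mu(\{a_i\})\,a_i\mathsf B_i(a_i)|=\Big|\int a\,\mathsf B_i(a)\,d\mu(a)\Big|\le\|\hat\mu\| .
$$
Since $a_i\gtrsim1/n$, it follows that $\|\mu\|_\beta\lesssim Jn\,t^{1/4}\|\hat\mu\|$.

Choose $\mu_1,\dots,\mu_J$ on these nodes so that the sequences $\sqrt t\,(\hat\mu_j(k))_{k\ge1}$ are orthonormal. Then
$$
\sum_j\|\mu_j\|_\beta\lesssim J^2n\,t^{-1/4}\lesssim1,
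$$
and (11) holds with $s^2=1/t$. Lemma E.1 completes the proof. ∎

### E.3 The horizon term

**Lemma E.3.** $\mathcal E^*\gtrsim M\,\mathrm{Hor}(C)$ for a sufficiently large constant $C$.

*Proof.* Since $\mathrm{Hor}(C)\le1/L\le1$, Lemma E.2 lets us assume $\mathrm{Hor}(C)>1/t$. In particular, $L<t$.

Put $\lambda=\max\{1-\rho,1/(2L)\}$ and $n=\lceil3\sqrt L\,\rceil$. Let $\mathsf L_n$ be the Legendre polynomial. Let $\mu$ be the image of the measure $L^{1-\beta}\mathsf L_n(2y-1)\,dy$ on $[0,1]$ under $y\mapsto(1-\lambda)y$. Rodrigues' formula gives
$$
\hat\mu(k-1)=L^{1-\beta}\,\frac{(1-\lambda)^{k-1}}k\prod_{j=1}^n\frac{k-j}{k+j}\qquad(k\ge1).\tag{13}
$$

**Size.** On $(-1,1)$ we have $|\mathsf L_n(x)|\le\min\{1,n^{-1/2}(1-x^2)^{-1/4}\}$ (Szegő, 1975, Theorem 7.3.3). Therefore
$$
\|\mu\|_\beta\le(L\lambda)^{1-\beta}\int_0^1\frac{|\mathsf L_n(2y-1)|}{\max\{1-y,\lambda\}}\,dy\lesssim1+n^{-1/2}\lambda^{-1/4}\lesssim1 .
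$$

**Short lags.** If $\ell=P$, then $n=3P$, and (13) vanishes for $k\le2P+1$.

Otherwise $e^\ell\ge tP^{1-2\beta}$. From (13), $|\hat\mu(k-1)|\le L^{1-\beta}k^{-1}e^{-n^2/k}$. This bound increases with $k$ for $k\le n^2$, so
$$
\sum_{k=1}^{2P}\hat\mu(k)^2\le\frac{L^{2-2\beta}}{3P}e^{-2n^2/(3P)}\le P^{1-2\beta}e^{-6\ell}\le\frac1t .
$$

**Long lags.** Put $Y=\lceil2n/\sqrt\lambda\,\rceil\lesssim L$. For $Y\le k\le2Y$, the product in (13) is at least $e^{-3n^2/k}$, and $(1-\lambda)^k\ge e^{-2\lambda k}$. Since $n\sqrt\lambda\lesssim1+\sqrt{(1-\rho)L}$,
$$
\|\hat\mu\|^2\gtrsim L^{2-2\beta}Y^{-1}e^{-C'n\sqrt\lambda}\gtrsim\mathrm{Hor}(C).
$$

**Finitely many modes.** Divide the support into $O(\log(e+L))$ pieces of the form $\{\tau<1-a\le2\tau\}$. On each piece, apply Carathéodory's theorem to the positive and negative parts of $\mu$. It replaces each part by a positive measure with at most $q+1$ atoms in that piece and the same moments of orders $0,\dots,q-1$. The norm $\|\mu\|_\beta$ grows by at most a factor $2^\beta$.

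For $|z|=1$, expand $a\mapsto(1-az)^{-1}$ about $a=1-3\tau/2$. The remainder after $q$ terms is at most $3^{-q}/\tau$ on the piece. Hence the generating function $\sum_k\hat\mu(k)z^k$ changes by $O(3^{-q})$, uniformly on the circle. By Parseval's identity, $\hat\mu$ changes by $O(3^{-q})$ in $\ell^2$.

Take $q\asymp\log(e+t)$ so that this change is a small multiple of $t^{-1/2}$. Because $\mathrm{Hor}(C)>1/t$, the short-lag and long-lag estimates both survive up to constants. The new measure has $O(\log^2(e+t))$ atoms. Lemma E.1 with $J=1$ completes the proof. ∎

**Remark E.4 (Finite windows).** Take $a=1-1/(4P)$, $a'=1-1/(2P)$ and
$$
F(\theta)=\frac{|1-a'e^{i\theta}|^2}{|1-ae^{i\theta}|^2}\,I .
$$
By (10) with $r=a'$, this is the spectral density of a teacher with eigenvalues $0$ and $a$, for which $F\gtrsim I$ and $\Gamma\lesssim I$. Its optimal student is $B_k^\star=(a-a')(a')^{k-1}I$. Every student with $B_k=0$ for $k>P$ therefore has
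$$
\mathcal R\gtrsim\sum_{k>P}\|B_k^\star\|_F^2\gtrsim M/P .
$$
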